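\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\lv}{\lesssim_V}

\title{\bf Exact Risk of Geographically Weighted Regression and a Sharp Smoothness Threshold for Mallows Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuang, Lv and Li (2026) average geographically weighted regression (GWR) fits with Mallows weights and show that the weights concentrate on the models containing every relevant covariate. Their argument treats the covariates at different sites as independent. We study the same procedure when the covariates are themselves continuous spatial fields, Gaussian with Mat\'ern smoothness $\nu$, sampled densely in a fixed square. We find the exact order of the prediction risk of GWR, logarithms included, for every set of covariates and every non-integer $\nu$. For $\nu<1$, correct models converge faster than wrong ones and the weights are consistent. For $\nu>1$, the order of the risk depends only on the number of covariates in a model, whether or not they are related to the response, and it need not be monotone in that number. Mallows averaging remains asymptotically optimal for prediction, but weight consistency fails for every such $\nu$. For example, if $\nu>3/2$ and the bandwidths are cross-validated, three irrelevant covariates take all the weight from a true model with one covariate, however strong its effect. Adding a polynomial trend of degree at least $\lfloor\nu\rfloor$ to each candidate restores consistency.
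\end{abstract}

\section{Introduction}

The spatially varying coefficient model lets the effect of each covariate change with location. It is commonly fitted by geographically weighted regression (GWR), a kernel-weighted least squares fit at each site \citep{BFC98}. The relevant covariates are rarely known. \citet{ZLL26} therefore proposed spatially varying coefficient Mallows model averaging (SVMMA), which combines GWR fits on different sets of covariates through the criterion of \citet{H07}. They give two guarantees. The average is asymptotically optimal when all candidates are wrong, and the weights concentrate on the quasi-correct models, those containing every relevant covariate, when there are any. The second guarantee is familiar from linear regression \citep{ZL19}. It is what justifies reading the weights as evidence about which covariates matter.

That guarantee rests on the convergence of the local Gram matrix to a nonsingular limit, which is derived by treating the covariates at different sites as independent. Many geographical covariates, such as elevation, temperature or any interpolated surface, vary continuously. In a small window they are nearly constant, and the local Gram matrix degenerates. The consequences of such local collinearity have been debated for twenty years, mainly through simulation \citep{WT05,FO16,MG20}. For other spatial prediction methods, meaningless spatial patterns have been observed to predict as well as real covariates \citep{FBS18}.

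The available theory addresses different questions. \citet{BW24}, \citet{DS25} and \citet{Hu26} show how the smoothness of a covariate governs the estimation of a constant slope under infill sampling. \citet{PLG17} study the degeneracy of kernel-weighted Gram matrices for integrated time series. Optimality results for Mallows' criterion, from \citet{Li87} to \citet{P26}, compare the procedure with the best candidate or the best combination, but do not identify it. To our knowledge, neither the risk of GWR nor the limit of the model weights has been determined for continuous covariate fields. This article makes three contributions.

\begin{itemize}
\item We obtain matching upper and lower bounds on the prediction risk of GWR for every candidate model and every non-integer Mat\'ern smoothness $\nu$ (Theorem~\ref{t1}). Once the covariates are differentiable, the order of the risk depends only on how many of them the model uses.

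\item We show that $\nu=1$ is the exact threshold for consistency of the SVMMA weights (Theorems~\ref{t2} and~\ref{t3}, Corollary~\ref{c1}). Above it, the quasi-correct models can lose all their weight to covariates that are independent of the response. The results cover cross-validated bandwidths and an estimated error variance.

\item We give a remedy that needs no new software. Including low-degree monomials in the coordinates in every candidate makes the weights consistent again (Theorem~\ref{t4}).
\end{itemize}

The starting point is that a space of smooth functions, viewed in a shrinking window, approaches a space of polynomials \citep{dBR90}. Together with the intercept, two generic smooth covariates reproduce all linear functions, and five reproduce all quadratics. GWR then behaves like local polynomial regression. This picture alone does not give the rates, which also depend on the roughness of the covariates, on the boundary, and on the rare sites where the Taylor coefficients of the covariates are nearly dependent. We control those sites through small singular values of Gaussian matrices.

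Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Methodology}

\subsection{Model Framework}

At sites $s_1,\ldots,s_n$ in $D=[0,1]^2$ we observe the covariates $x(s_i)=(x_1(s_i),\ldots,x_p(s_i))^\T$ and the responses
\begin{equation}\label{model}
y_i=\mu(s_i)+\epsilon_i,\qquad \mu(s)=\beta_0(s)+\sum_{a=1}^p x_a(s)\beta_a(s).
\end{equation}
Write $\bY$, $\bm\mu$ and $\bm\epsilon$ for the corresponding $n$-vectors. The active set is $A_0=\{a\ge1:\beta_a\not\equiv0\}$. A candidate model is a set $A\subseteq\{1,\ldots,p\}$ and always includes an intercept. It is \emph{quasi-correct} if $A\supseteq A_0$ and \emph{wrong} otherwise. The number $p$ and the list $\mathcal A$ of candidates are fixed.

Let $v_i$ consist of $1$ and the values $x_a(s_i)$, $a\in A$, and let $K_{il}=K((s_l-s_i)/h)$. The GWR fit with bandwidth $h$ is $\bP_{A,h}\bY$, where
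\begin{equation}\label{hat}
(\bP_{A,h})_{il}=K_{il}\,v_i^\T\Gamma_i^{-1}v_l,\qquad \Gamma_i=\sum_{l=1}^nK_{il}v_lv_l^\T .
\end{equation}
For a matrix $\bP$, the loss and the risk given the covariates are
\[
L_n(\bP)=n^{-1}\|\bP\bY-\bm\mu\|^2,\qquad
R_n(\bP)=n^{-1}\|(\bI-\bP)\bm\mu\|^2+n^{-1}\sigma^2\|\bP\|_F^2,
\]
where $\sigma^2$ is the error variance. Put $R_A(h)=R_n(\bP_{A,h})$, and let $B_A(h)=n^{-1}\|(\bI-\bP_{A,h})\bm\mu\|^2$ be its squared bias.

Each candidate has its own bandwidth $h_A$, taken from a grid $\mathcal G_n$. We consider two rules. The \emph{cross-validated} bandwidth minimizes the leave-one-out sum of squared prediction errors, as in \citet{ZLL26}. The \emph{risk-optimal} bandwidth minimizes $E\,R_A(h)$.

\subsection{Model Averaging and Weight Choice Criterion}

For $\bw$ in the simplex $\mathcal H$ on $\mathcal A$, let $\bP(\bw)=\sum_Aw_A\bP_{A,h_A}$, with loss $L_n(\bw)$ and risk $R_n(\bw)$. The SVMMA weight vector $\widetilde\bw$ minimizes
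\begin{equation}\label{crit}
\widehat C_n(\bw)=n^{-1}\|\bY-\bP(\bw)\bY\|^2+2n^{-1}\widehat\sigma^2\tr\bP(\bw)
\end{equation}
over $\mathcal H$. Here $\widehat\sigma^2=\|\bY-\bP_*\bY\|^2/(n-\tr\bP_*)$, and $\bP_*$ is the hat matrix of a largest candidate. The total weight of the quasi-correct models is $\widetilde\tau=\sum_{A\supseteq A_0}\widetilde w_A$.

\section{Asymptotic Properties}

\subsection{Exact Risk of the Candidate Models}

Let $\nu>0$ be a non-integer and let $q=\lfloor\nu\rfloor$. We impose the following conditions.

\medskip\noindent\textbf{Condition 1.} The sites are i.i.d.\ with a positive Lipschitz density $f$ on $D$. The errors are i.i.d.\ with mean zero, variance $\sigma^2>0$ and a finite fourth moment. The sites, the errors and the field $x$ are independent.

\medskip\noindent\textbf{Condition 2.} The field $x$ is a continuous centered Gaussian field on $\mathbb R^2$. The variance of every finite linear combination of its values lies between two fixed positive multiples of the variance obtained when $x_1,\ldots,x_p$ are independent stationary fields with spectral density $(1+|\omega|^2)^{-\nu-1}$.

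\medskip\noindent\textbf{Condition 3.} The functions $\beta_0,\ldots,\beta_p$ belong to $C^{q+1}(D)$. At least one slope $\beta_a$, $a\ge1$, has a nonzero normal derivative at some point of an edge of $D$.

\medskip\noindent\textbf{Condition 4.} The kernel $K\ge0$ is Lipschitz, even in each coordinate and supported in the unit disc, with $K(0)>0$. The grid is $\mathcal G_n=\{\varrho^l:l\ge1\}\cap[n^{-1/2+\delta},n^{-\delta}]$, where $0<\varrho<1$ and $0<\delta<\min\{\nu/(2\nu+2),1/(2q+4)\}$.

\medskip
Condition 2 allows correlated, anisotropic and nonstationary covariates. The exponential covariance has $\nu=1/2$, and the sample paths are differentiable when $\nu>1$. The second part of Condition 3 ensures that some effect really varies in space and is not flat at the boundary. It is used only for lower bounds, and it holds for the spatially varying simulation designs of \citet{ZLL26}. Condition 4 covers the bisquare kernel, and the bound on $\delta$ ensures that the grid contains the optimal orders of bandwidth.

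All statements are conditional on the sites and hold for almost every sequence of sites. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or the site.

We now define the function $b_A(h)$ that gives the order of the squared bias, and an exponent $\gamma_A$. If $\nu<1$, put $b_A(h)=h^{\gamma_A}$, where
\begin{equation}\label{rough}
\gamma_A=2\ \text{ if $A$ is quasi-correct},\qquad \gamma_A=2\nu\ \text{ if $A$ is wrong}.
\end{equation}
If $\nu>1$, let $m=|A|$. There are $N_l=l(l+3)/2$ nonconstant monomials of degree at most $l$ in two variables, so $N_0,N_1,N_2,\ldots=0,2,5,9,\ldots$. Put
\[
k=\max\{l\in\{1,\ldots,q+1\}:N_{l-1}\le m\},\qquad j=m-N_{k-1}.
\]
Note that $j\le k$ whenever $k\le q$. If $k$ is even or $k=q+1$, let $\lambda=h^{\min(k,\nu)}$ and
\begin{equation}\label{even}
b_A(h)=\begin{cases}\lambda h^{k-1},&j=0,\\ \lambda^2\log(1/h),&j=1,\\ \lambda^2,&j\ge2,\end{cases}
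\qquad\gamma_A=\min(2k,2\nu).
\end{equation}
If $k$ is odd and $k\le q$, let
\begin{equation}\label{odd}
b_A(h)=\begin{cases}h^{2k-1+j},&k\ge3,\ j\le1,\\ h^{2k+1}+h^{2\nu}\log(1/h),&j=k,\\ h^{2k+1}+h^{2\nu},&\text{otherwise},\end{cases}
\qquad\gamma_A=\min(2k+1,2\nu).
\end{equation}

\begin{thm}\label{t1}
Under Conditions 1--4, for every candidate $A$ and all large $n$, uniformly in $h\in\mathcal G_n$,
\begin{equation}\label{exact}
E\,R_A(h)\asymp b_A(h)+\frac1{nh^2}.
\end{equation}
In particular, if $\nu>1$, the order of the risk depends on $A$ only through $|A|$. Moreover,
\begin{equation}\label{anti}
P\{B_A(h)\le zh^{\gamma_A}\}\le Cz^{c}\qquad\text{for all }z>0.
\end{equation}
\end{thm}

Let $\alpha_A$ be the exponent of $h$ in $b_A(h)$, ignoring logarithms, and let
\[
r_A=\min_{h\in\mathcal G_n}\{b_A(h)+(nh^2)^{-1}\}.
\]
Up to logarithms, $r_A$ is of order $n^{-\alpha_A/(\alpha_A+2)}$. Table~\ref{tab} lists the first values of $b_A$.

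\begin{table}[ht]
\centering
\caption{The order $b_A(h)$ for a model with $m$ covariates, correct or wrong. Here $\ell=\log(1/h)$.}\label{tab}
\vspace{2mm}
\begin{tabular}{lcccccccc}
\toprule
$m$&0&1&2&3&4&5&6&7\\
\midrule
$1<\nu\le3/2$&$h^{2\nu}$&$h^{2\nu}\ell$&$h^{1+\nu}$&$h^{2\nu}\ell$&$h^{2\nu}$&$h^{2\nu}$&$h^{2\nu}$&$h^{2\nu}$\\
$3/2<\nu<2$&$h^3$&$h^3$&$h^{1+\nu}$&$h^{2\nu}\ell$&$h^{2\nu}$&$h^{2\nu}$&$h^{2\nu}$&$h^{2\nu}$\\
$2<\nu<3$&$h^3$&$h^3$&$h^3$&$h^4\ell$&$h^4$&$h^{2+\nu}$&$h^{2\nu}\ell$&$h^{2\nu}$\\
$\nu>7/2$&$h^3$&$h^3$&$h^3$&$h^4\ell$&$h^4$&$h^5$&$h^6$&$h^7$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Although GWR is a local constant method, its rate does not saturate: $\alpha_A$ is arbitrarily large when $m$ and $\nu$ are large, even if all $m$ covariates are irrelevant. On the other hand, for $1<\nu<2$ a model with two covariates is slower by a power of $n$ than the model with none, even when it is the true model. The loss comes from sites where the two gradients are nearly parallel.
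\end{remark}

\begin{remark}
We have $\alpha_A=\gamma_A$ except in two cases: $j=0$ with $k\ge2$, and $j=1$ with $k$ odd and $3\le k\le q$. Outside these cases, \eqref{anti} shows that the exponent in \eqref{exact} also describes a typical realization of the covariates. In the two exceptional cases the expected risk is dominated by nearly singular sites, which a particular realization need not contain.
\end{remark}

\subsection{The Threshold for Consistency of the Model Weights}

\begin{thm}\label{t2}
Suppose that Conditions 1--4 hold with $\nu<1$ and that $\mathcal A$ contains a quasi-correct model. Then, under either bandwidth rule,
\[
1-\widetilde\tau=O_p\big(n^{-(1-\nu)/(4\nu+4)}+n^{-\nu/(\nu+1)}\big).
\]
\end{thm}

\begin{thm}\label{t3}
Suppose that Conditions 1--4 hold with $\nu>1$. Let $r_{\min}=\min_{A\in\mathcal A}r_A$ and $\alpha_*=\max_{A\in\mathcal A}\alpha_A$.
\begin{enumerate}
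\item[(i)] Under either bandwidth rule, $L_n(\widetilde\bw)/\inf_{\bw\in\mathcal H}L_n(\bw)\overset{p}{\to}1$ and $L_n(\widetilde\bw)=O_p(r_{\min})$.
\item[(ii)] With risk-optimal bandwidths, $\widetilde w_A^2=O_p(r_{\min}/r_A)$ for every $A\in\mathcal A$.
\item[(iii)] With cross-validated bandwidths, $\widetilde w_A\overset{p}{\to}0$ whenever $\alpha_*>\gamma_A+2(\gamma_A/\alpha_A-1)$. If $\alpha_A=\gamma_A$, this condition is simply $\alpha_*>\alpha_A$.
\end{enumerate}
\end{thm}

The conclusions of (ii) and (iii) involve only the sizes of the candidates. They lead to the following failures of weight consistency.

\begin{corollary}\label{c1}
Suppose that Conditions 1--4 hold.
\begin{enumerate}
\item[(a)] Let $\nu>1$ and $|A_0|=2$, and use risk-optimal bandwidths. If $\mathcal A$ consists of $A_0$ and a model with four inactive covariates, then $\widetilde\tau\overset{p}{\to}0$. The same holds if $\nu<2$, $p=2$ and $\mathcal A$ consists of all subsets.
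\item[(b)] Let $\nu>3/2$ and $|A_0|=1$, and use cross-validated bandwidths. If $\mathcal A$ consists of $A_0$ and a model with three inactive covariates, then $\widetilde\tau\overset{p}{\to}0$.
\item[(c)] Let $1<\nu\le3/2$ and $|A_0|\ge4$, and use cross-validated bandwidths. Let $\mathcal A$ be any list containing the intercept-only model, for instance all subsets. Replace $\beta_0$ by $\beta_0+\Lambda\varphi$, where $\varphi\not\equiv0$ is smooth with compact support in the interior of $D$. Then for every $z>0$,
\[
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}P(\widetilde\tau>z)=0 .
\]
\end{enumerate}
Consequently, under either bandwidth rule, $\widetilde\tau\overset{p}{\to}1$ holds for all $p$, all coefficient functions satisfying Condition 3 and all lists containing a quasi-correct model if and only if $\nu<1$.
\end{corollary}

\begin{remark}
By Theorem~\ref{t3}(i), the criterion is not at fault in these examples: the wrong model really does predict better. In (a) and (b) the true effects may be arbitrarily large, and the inactive covariates may be independent of the response. The population second-moment matrix of the covariates may be the identity. The step of \citet{ZLL26} that does not carry over is the convergence of local Gram matrices and local estimates to their population values (their Lemmas 1 and 3). Their Theorems 3 and 4 therefore need a restriction on the spatial dependence of the covariates.
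\end{remark}

\subsection{Restoring Consistency}

Irrelevant covariates help because they supply polynomials that the model lacks. This advantage disappears if every candidate already has those polynomials. We say that the candidates have a \emph{trend of degree $d$} if each vector $v_i$ in \eqref{hat} also contains the monomials of degree $1,\ldots,d$ in the coordinates of $s_i$. The procedure of Section 2 is the case $d=0$.

\begin{thm}\label{t4}
Suppose that Conditions 1--4 hold, that $\mathcal A$ contains a quasi-correct model, and that the candidates have a trend of fixed degree $d\ge q$. Then, under either bandwidth rule,
\[
1-\widetilde\tau=O_p\Big(n^{-\frac{q+1-\nu}{2(q+2)(\nu+1)}}+n^{-\frac{\nu}{\nu+1}}\Big).
\]
\end{thm}

Only an upper bound on $\nu$ is needed. For example, adding the two coordinates to each candidate is enough for every non-integer $\nu<2$.

\section{Concluding Remarks}

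For continuous covariate fields, the two guarantees of Mallows model averaging come apart. When the covariates are differentiable, the average is still asymptotically optimal for prediction, but a large weight is no longer evidence that a covariate is relevant. A polynomial trend of sufficient degree restores that interpretation.

The results are asymptotic, and we have not studied the sample sizes at which the effects become visible. We have not treated integer $\nu$, including the threshold $\nu=1$ itself. We have also assumed a compactly supported kernel, a fixed number of covariates with a common smoothness, and no nugget in the covariates. Natural next questions are the effect of a small nugget and the corresponding theory for covariate-specific bandwidths.

\appendix
\section*{Appendix: Proofs of Theorems and Corollaries}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

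Throughout, $n$ is large and $h\in\mathcal G_n$. Unless stated otherwise, the candidates may have a trend of any fixed degree $d\ge0$. By Bernstein's inequality and the Borel--Cantelli lemma, for each fixed Lipschitz function $g$, almost surely and uniformly in $i$ and $h$,
\begin{equation}\label{design}
\frac1{nh^2}\sum_l(Kg)\Big(\frac{s_l-s_i}h\Big)=f(s_i)\int_{(D-s_i)/h}Kg+O(\kappa),\qquad \kappa=h+\Big(\frac{\log n}{nh^2}\Big)^{1/2}.
\end{equation}
Likewise, at most $Cnh^2$ sites lie within distance $h$ of any site, a fixed disc in $D$ contains $\asymp n$ sites, and a strip of width $c_0h$ along a fixed boundary segment contains $\asymp nh$ sites. A site is called \emph{interior} if its distance from $\partial D$ is at least $h$. For standard facts on Gaussian measures we refer to \citet{B98}.

\begin{lem}\label{l1}
For any values of the covariates for which the $\Gamma_i$ are invertible, $\bP=\bP_{A,h}$ satisfies $\|\bP\|_{\rm op}\le C$, $0\le\tr\bP\le Ch^{-2}$ and $\|\bP\|_F^2\asymp h^{-2}$. For any bandwidths $h_A\in\mathcal G_n$ and any $\bw\in\mathcal H$,
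\begin{equation}\label{cone}
\max_A w_A/h_A\le C\|\bP(\bw)\|_F .
\end{equation}
\end{lem}

\begin{proof}
Partition $D$ into $O(h^{-2})$ squares so small that $K_{il}\ge K(0)/2$ within each square. For $s_i$ in a square $S$, we have $\Gamma_i\succeq c\sum_{s_l\in S}v_lv_l^\T$. Hence $v_i^\T\Gamma_i^{-1}v_i$ is at most $C$ times the ordinary least squares leverage of $i$ within $S$, and $\sum_{s_i\in S}v_i^\T\Gamma_i^{-1}v_i\le C$. Both $\bP_{ii}$ and $\sum_l\bP_{il}^2$ lie between $0$ and $Cv_i^\T\Gamma_i^{-1}v_i$. This gives the upper bounds on the trace and on $\|\bP\|_F$. By the Cauchy--Schwarz inequality, $\sum_{s_i\in S}(\bP y)_i^2\le C\sum_{\operatorname{dist}(s_l,S)\le h}y_l^2$ for any vector $y$. Summing over $S$ bounds the operator norm.

Every hat matrix has row sums one. So $\sum_{A':h_{A'}\le h_A}w_{A'}\bP_{A',h_{A'}}$ has row sums at least $w_A$, and it has at most $Cnh_A^2$ nonzero entries per row. Its Frobenius norm is therefore at least $cw_A/h_A$. By the triangle inequality,
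\[
w_A/h_A\le C\|\bP(\bw)\|_F+C\sum_{A':h_{A'}>h_A}w_{A'}/h_{A'} .
\]
Induction from the largest bandwidth downwards proves \eqref{cone}, which contains the lower bound on $\|\bP\|_F$.
\end{proof}

\begin{lem}\label{l2}
Let $\mathcal P$ be a linear space of matrices of dimension $J$ that contains $\bI$ and does not depend on $\bm\epsilon$. Uniformly over $\bP\in\mathcal P$ with $\|\bP\|_{\rm op}\le C$, both $L_n(\bP)$ and
\[
n^{-1}\big\{\|\bY-\bP\bY\|^2+2\sigma^2\tr\bP-\|\bm\epsilon\|^2\big\}
\]
equal $R_n(\bP)+O_p(Jn^{-1/2})R_n(\bP)^{1/2}$.
\end{lem}

\begin{proof}
After multiplication by $n$, each difference from $R_n(\bP)$ is a fixed linear combination of terms $\bm\epsilon^\T v$ and $\bm\epsilon^\T M\bm\epsilon-\sigma^2\tr M$. Here $v$ is $(\bI-\bP)\bm\mu$ or $\bP^\T(\bI-\bP)\bm\mu$, and $M$ is $\bP$ or $\bP^\T\bP$. These vectors and matrices lie in spaces of dimension at most $J^2$ and satisfy $\|v\|^2+\|M\|_F^2\le CnR_n(\bP)$. For a unit vector, or a matrix of unit Frobenius norm, the corresponding term has a bounded second moment. Expand in orthonormal bases of the two spaces and apply the Cauchy--Schwarz inequality.
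\end{proof}

\noindent\textbf{Local notation.} Fix a candidate $A$ with $m=|A|$, a site $s$ and a bandwidth $h$. Let $Q$ be the probability measure with mass proportional to $K(u_l)$ at $u_l=(s_l-s)/h$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_Q$ for the inner product and norm of $L^2(Q)$, $\|\cdot\|_\infty$ for the supremum over $\{u:|u|\le1,\ s+hu\in D\}$, and $|\cdot|$ for Euclidean norms. A bar denotes centering under $Q$.

By \eqref{design}, the moment matrices of $Q$ of any fixed order are uniformly positive definite. Gram--Schmidt orthogonalization of the monomials thus gives orthonormal polynomials with bounded coefficients. Let $\be_l$ be the column vector of the $l+1$ such polynomials of degree $l$. Let $\Pi_l$ be the projection onto polynomials of degree at most $l$, with $\Pi_{-1}=0$. It is bounded for $\|\cdot\|_\infty$.

Let $X(u)$ be the row vector $(x_a(s+hu))_{a\in A}$, and let $\Pi$ be the projection onto the span of $X$ and the polynomials of degree at most $d$. For a target function $F$, the residual is $U=F-\Pi F$. Let $\theta\in\mathbb R^m$ be the coefficient of $X$ in $\Pi F$, and put $U_l=\langle\be_l,U\rangle$. For $F=\mu(s+h\,\cdot)$, the number $\rho=U(0)$ is the entry of $(\bI-\bP_{A,h})\bm\mu$ at $s$. Finally, put
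\[
\lambda_l=h^{\min(l,\nu)},\qquad G_l=\lambda_l^{-1}\langle\be_l,X\rangle\in\mathbb R^{(l+1)\times m},
\]
and let $G$ be the matrix obtained by stacking $G_1,\ldots,G_{\max(q,1)}$. When $d=0$, we have $U_0=0$ and
\begin{equation}\label{coord}
U_l=\langle\be_l,F\rangle-\lambda_lG_l\theta,\qquad l\ge1 .
\end{equation}
When $\nu>1$, let $L$ be the $N_{k-1}\times m$ matrix obtained by stacking $G_1,\ldots,G_{k-1}$.

\begin{lem}\label{l3}
Fix $l\ge1$. At interior sites, $|\be_l(0)|\le C\kappa$ if $l$ is odd and $|\be_l(0)|\ge c$ if $l$ is even. If $c_0$ is small, then $|\be_l(0)|\ge c$ at all sites within $c_0h$ of a fixed closed boundary segment that contains no corner.
\end{lem}

\begin{proof}
The polynomials depend smoothly on the moments of $Q$. By \eqref{design}, it suffices to consider the measure proportional to $K(u)\,du$ on the plane or on a half-plane, say $u_1>0$. On the plane, $\be_l(0)=0$ for odd $l$ by symmetry. The nonzero polynomial $\pi=\sum_{i\le l}\be_i(0)^\T\be_i$ satisfies $\langle\pi,g\rangle=g(0)$ for all $g$ of degree at most $l$. If $l$ is even and $\be_l(0)=0$, then $\deg\pi\le l-2$, and $g=|u|^2\pi$ gives $\int|u|^2\pi^2\,dQ=0$, which is impossible. On the half-plane, $\be_l(0)=0$ implies $\deg\pi\le l-1$, and $g=u_1\pi$ gives the same contradiction.
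\end{proof}

\begin{lem}\label{l4}
For every fixed $l_0$, the covariance matrix of the entries of $G_1,\ldots,G_{l_0}$ has eigenvalues in $[c,C]$. There is a random variable $V\ge1$, with $E(V^a\mid G)\le C_a(1+|G|)^{C_a}$ for every $a>0$, that has the following properties.
\begin{enumerate}
\item[(V1)] If $F$ is $\mu(s+h\,\cdot)$ or a component of $X$, then $\|F-\Pi_{l-1}F\|_\infty\le V\lambda_l$ for $0\le l\le q+1$.
\item[(V2)] If $F=Xv+g$, where $g$ is a polynomial of degree at most $T=\max(q,d,1)$, then $\|F\|_\infty+h^\nu|v|\le V\|F\|_Q$.
\item[(V3)] The function $\mu(s+hu)-\sum_{a=1}^p\beta_a(s)x_a(s+hu)$ is within $Vh^{q+1}$, in $\|\cdot\|_\infty$, of a polynomial of degree at most $q$.
\end{enumerate}
In particular, the matrices $\Gamma_i$ are almost surely invertible.
\end{lem}

\begin{proof}
By Condition 2, the derivatives of $x$ of order $q$ have increments of variance at most $C|s'-s''|^{2(\nu-q)}$. By Dudley's entropy bound and Gaussian concentration,
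\[
W=1+\|x\|_{C^q(D)}+h^{q-\nu}\sup_{|s'-s|\le h}|\nabla^qx(s')-\nabla^qx(s)|
\]
has bounded moments of all orders. Taylor's formula gives (V1) with $CW$ in place of $V$. Hence $|G_l|\le CW$, which bounds the eigenvalues above. It also gives (V3): in the product $x_a(s+hu)\{\beta_a(s+hu)-\beta_a(s)\}$, replacing $x_a$ by its Taylor polynomial of degree $q$ costs at most $CWh^{\nu+1}$, and what remains can be expanded to order $q+1$.

The Cameron--Martin space of $x$ is the Sobolev space $H^{\nu+1}(\mathbb R^2)^p$ with an equivalent norm. For smooth compactly supported $\psi$, scaling gives
\begin{equation}\label{scale}
\|h^\nu\psi((\cdot-s)/h)\|_{H^{\nu+1}}\le\|\psi\|_{H^{\nu+1}} .
\end{equation}
Each component of $\lambda_l\be_l((\cdot-s)/h)$ extends from the disc of radius $h$ about $s$ to a function of bounded Sobolev norm. For $l\le q$ it is a polynomial with bounded coefficients, and we multiply it by a fixed cutoff. For $l>q$ we cut off at scale $h$ and use \eqref{scale}. Thus, for any linear combination $\phi(x)$ of the entries of $G_1,\ldots,G_{l_0}$ with a unit coefficient vector, there is a function $g$ of bounded Cameron--Martin norm with $\phi(g)=1$. This implies $\operatorname{var}\phi(x)\ge c$.

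For (V2), let $\varsigma_+$ be the smallest singular value of the tall matrix that stacks $G_{T+1},\ldots,G_{T'}$, where $T'$ is large. Then $\|F\|_Q\ge h^\nu\varsigma_+|v|$. Since $F$ is within $CWh^\nu|v|$ of a polynomial of degree at most $T$, and the two norms are equivalent on such polynomials, (V2) holds with the constant $CW(1+\varsigma_+^{-1})$. Let $V$ be the smallest number, at least one, for which (V1)--(V3) hold.

The quantity $\varsigma_+^{-2}$ is at most the sum over columns of the inverse squared distance from the span of the other columns. Given $G$ and the other columns, each column is Gaussian with covariance at least $c\bI$. So for each $a$, a sufficiently large $T'$ makes $E(\varsigma_+^{-a}\mid G)$ bounded. Next, $W-1$ is a seminorm of $x$. Writing $x$ as its linear regression on $G$ plus an independent field gives $E(W^a\mid G)\le C_a(1+|G|)^a$. The Cauchy--Schwarz inequality completes the proof.
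\end{proof}

We write $\lv$ for an inequality up to a factor $CV^C$. Lemma~\ref{l4} has two consequences. First, comparison of Gaussian densities gives, for every $g\ge0$,
\begin{equation}\label{dom}
E\{V^ag(G)\}\le C_aE_0\,g(G),
\end{equation}
where under $E_0$ the entries of $G$ are i.i.d.\ centered normal with a large fixed variance. Second, for every subset $\mathcal S$ of a fixed ball,
\begin{equation}\label{low}
P(G\in\mathcal S)\ge c\operatorname{vol}(\mathcal S),\qquad P(V\le C_0\mid G)\ge3/4\ \text{ on }\{G\in\mathcal S\}.
\end{equation}
We also use a classical fact \citep[see][]{E88}. The singular values $\varsigma_i$ of an $a\times a'$ standard Gaussian matrix have joint density proportional to
\begin{equation}\label{wish}
\prod_i\varsigma_i^{|a-a'|}e^{-\varsigma_i^2/2}\prod_{i<l}|\varsigma_i^2-\varsigma_l^2|,
\end{equation}
and the singular vectors are uniformly distributed and independent of them. In particular, the smallest singular value is below $t$ with probability at most $Ct^{|a-a'|+1}$.

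\begin{lem}\label{l5}
(a) If $d\ge q$, then $E\rho^2\le Ch^{2\nu}$, and $E\rho^2\le Ch^{2q+2}$ if $A$ is quasi-correct.

(b) If $d=0$ and $\nu>1$, then $E\,B_A(h)\le C\{b_A(h)+n^{-1}\log n\}$. If $k$ is even or $k=q+1$, then $E\rho^2\le Cb_A(h)$ at every site, and this remains true when $\mu$ is replaced by a fixed function in $C^{q+1}(D)$.
\end{lem}

\begin{proof}
(a) By (V2), $|\rho|$ is at most $1+V$ times the $\|\cdot\|_\infty$-distance from $F$ to the range of $\Pi$. Apply (V1) or (V3).

(b) The function $U-(F-\Pi_qF)$ has the form in (V2). Therefore
\begin{equation}\label{point}
|\rho|\lv\|U\|_Q+h^\nu .
\end{equation}
Define three smallest singular values:
\begin{itemize}
\item $\varsigma_1$, that of the stack of $G_1,\ldots,G_{k-2}$;
\item $\varsigma_2$, that of $G_{k-1}$ restricted to the kernel of this stack;
\item $\varsigma_3$, when $k\le q$, that of $G_k$ restricted to $\ker L$.
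\end{itemize}
A value is set to one if its matrix is empty. The matrices have sizes $N_{k-2}\times m$, $k\times(k+j)$ and $(k+1)\times j$. Under $E_0$ the three values are independent, and for nonempty matrices \eqref{wish} gives
\begin{equation}\label{tails}
P_0(\varsigma_1\le t)\le Ct^{k+j+1},\qquad P_0(\varsigma_2\le t)\le Ct^{j+1},\qquad P_0(\varsigma_3\le t)\le Ct^{k+2-j}.
\end{equation}
Each $\varsigma_i$ is at most $CV$. Put $\varsigma=\varsigma_1\varsigma_2$. Solving block by block shows that $L$ has a right inverse of norm $\lv1/\varsigma$. All expectations below are bounded through \eqref{dom} and \eqref{tails}.

\emph{Step 1: the norm of the residual.} The coordinates of $F$ of degree at most $k-2$ can be matched with a coefficient vector of norm $\lv1/\varsigma_1$. Those of degree at most $k-1$ can be matched with one of norm $\lv1/\varsigma$. Using these as trial values in the least squares problem, we get from (V1)
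\begin{equation}\label{res}
\|U\|_Q\lv\varsigma_1^{-1}\min(\lambda_{k-1},\lambda_k/\varsigma_2).
\end{equation}
For $k=1$ this gives $E\rho^2\le Ch^2$. For $k\ge2$, $E_0\varsigma_1^{-2}$ is finite, and \eqref{point} and \eqref{res} give
\begin{equation}\label{crude}
E\rho^2\le C\lambda_{k-1}\lambda_k,\quad C\lambda_k^2\log(1/h),\quad C\lambda_k^2\qquad\text{for } j=0,\ j=1,\ j\ge2 .
\end{equation}
The same bounds hold for $E\|U\|_Q^2$. They use no property of the target other than (V1). This settles the cases where $k$ is even, where $k=q+1$, and where $k\ge3$ and $j=0$. In the remaining cases, the sites that are not interior form a fraction $O(h)$, so they contribute at most $Cb_A(h)$.

\emph{Step 2: interior sites in the remaining cases.} Now $k\le q$ is odd, and either $k=1$ or $j\ge1$. Write
\[
\rho=\sum_{1\le l<k}\be_l(0)^\T U_l+\be_k(0)^\T U_k+(U-\Pi_kU)(0)=\rho_1+\rho_2+\rho_3 .
\]
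By Lemma~\ref{l3} and Step 1, $E\rho_2^2\le C\kappa^2E\|U\|_Q^2\le C\{b_A(h)+n^{-1}\log n\}$.

The term $\rho_1$ occurs only for $k\ge3$. The normal equations $\langle U,X\rangle=0$ read
\[
\sum_{1\le l<k}h^lU_l^\T G_l=-\langle U,X-\Pi_{k-1}X\rangle .
\]
By (V1) and the bound on the right inverse of $L$,
\begin{equation}\label{normal}
h^l|U_l|\lv h^k\|U\|_Q/\varsigma,\qquad 1\le l<k .
\end{equation}
Also $|U_l|\le\|U\|_Q$. Together with \eqref{res}, these give
\[
\rho_1^2\lv\|U\|_Q^2\min(1,h/\varsigma)^2\lv h^{2k-2}\varsigma_1^{-4}\min(1,h/\varsigma_2)^4 .
\]
Since $k+j+1\ge5$, we obtain $E\rho_1^2\le Ch^{2k-2+\min(j+1,3)}\le Cb_A(h)$.

For the last term, (V1) and \eqref{point} give
\[
|\rho_3|\lv\min\{\|U\|_Q+h^\nu,\ \lambda_{k+1}(1+|\theta|)\}.
\]
If $m=0$, this yields $E\rho_3^2\le C\lambda_2^2\le Cb_A(h)$. So let $j\ge1$. The event $\varsigma<h$ is empty if $k=1$. Otherwise it contributes at most
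\[
Ch^{2k-2}E_0\big(\varsigma_1^{-2}1\{\varsigma_2<h/\varsigma_1\}\big)\le Ch^{2k-2+\min(j+1,3)},
\]
because $2+\min(j+1,3)<k+j+1$.

On the event $\varsigma\ge h$, \eqref{res} and \eqref{normal} give $h^{-l}|U_l|\lv h^2/\varsigma^2\le1$ for $1\le l<k$. By \eqref{coord}, $|L\theta|\lv1$ and $|G_k\theta|\lv1/\varsigma$. The component of $\theta$ orthogonal to $\ker L$ is therefore $\lv1/\varsigma$, and its component in $\ker L$ is $\lv1/(\varsigma\varsigma_3)$. Hence
\[
|\rho_3|\lv\varsigma^{-1}\min(h^k,\lambda_{k+1}/\varsigma_3)\qquad\text{on }\{\varsigma\ge h\}.
\]
The $E_0$-mean square of the minimum is at most $C\lambda_{k+1}^2$, with an extra factor $\log(1/h)$ if $j=k$. Moreover, $E_0(\varsigma^{-2}1\{\varsigma\ge h\})$ is bounded unless $k\ge3$ and $j=1$. In that case it is $O(\log(1/h))$, and $\lambda_{k+1}^2\log(1/h)\le Ch^{2k}$. Thus $E\rho_3^2\le Cb_A(h)$ in every case.
\end{proof}

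\begin{lem}\label{l6}
Let $d=0$, let $\varphi\in C^{q+1}(D)$ be fixed, and suppose that $|\nabla\varphi(s)|\ge c$. Let $\rho^\varphi=U(0)$ for the target $F=\varphi(s+h\,\cdot)$. The following bounds hold for a sufficiently large $C_1$. In (a)--(c), $\nu>1$.
\begin{enumerate}
\item[(a)] If $2\le k\le q$ and $|\be_k(0)|\ge c$, then $P(|\rho^\varphi|\ge ch^k/t)\ge ct^{j+1}$ for $C_1h\le t\le1/4$. If $k=1$ and $|\nabla\varphi(s)^\T\int u\,dQ|\ge c$, then $P(|\rho^\varphi|\ge ch)\ge c$.
\item[(b)] If $3\le k\le q$ and $|\be_{k-1}(0)|\ge c$, then $P(|\rho^\varphi|\ge ch^{k-1})\ge ch^{j+1}$.
\item[(c)] For $C_1h^{\nu-q}\le t\le1/4$, the probability $P(|\rho^\varphi|\ge ch^\nu/t)$ is at least $ct^{j+1}$ if $k=q+1$, and at least $ct^{k+2-j}$ if $k=q$ and $j\ge1$. If $k=q\ge2$ and $j=0$, then $P(|\rho^\varphi|\ge ch^\nu)\ge c$.
\item[(d)] If $\nu<1$ and $m\ge1$, then $P(|\rho^\varphi|\ge ch)\ge c$.
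\end{enumerate}
\end{lem}

\begin{proof}
The vectors $\eta_l=h^{-l}\langle\be_l,F\rangle$, $1\le l\le q+1$, are deterministic and bounded, and $|\eta_1|\ge c$. For $k\ge2$, let $\eta$ stack $\eta_1,\ldots,\eta_{k-1}$. Let $\mathcal L(t)$ be the set of matrices $L$ with the following properties:
\begin{itemize}
\item the smallest singular value lies in $[t,2t]$ and the others lie in $[1,2]$;
\item the left singular vector $\omega$ of the smallest singular value satisfies $|\omega^\T\eta|\ge c_1$.
\end{itemize}
For small $c_1$, \eqref{wish} gives $\operatorname{vol}\mathcal L(t)\ge ct^{j+1}$. On $\mathcal L(t)$, the minimum-norm solution $\theta^\circ$ of $L\theta^\circ=\eta$ has $|\theta^\circ|\asymp1/t$. The function $U^\circ=\bar F-\bar X\theta^\circ$ is orthogonal to the polynomials of degree at most $k-1$. When $V\le C_0$,
\begin{equation}\label{trial}
\|U\|_Q\le\|U^\circ\|_Q\le C\lambda_k/t .
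\end{equation}
For $k=1$ we take $\theta^\circ=0$ and $\ker L=\mathbb R^m$, and \eqref{trial} holds with $t=1/4$.

In each case below we specify a set $\mathcal S$ of values of $G$ inside a fixed ball. Blocks that are not mentioned range over a unit ball. We work on the event $\{G\in\mathcal S,\ V\le C_0\}$, whose probability is at least $c\operatorname{vol}(\mathcal S)$ by \eqref{low}.

\emph{(a)} Let $k\ge2$ and $L\in\mathcal L(t)$. Since $j\le k$, there is a bounded matrix $G_k^*$ that maps $\ker L$ isometrically into the orthogonal complement of $\be_k(0)$ and maps $\theta^\circ/|\theta^\circ|$ to $\pm\be_k(0)/|\be_k(0)|$. Choose the sign so that $|\be_k(0)^\T(\eta_k-G_k^*\theta^\circ)|\ge|\be_k(0)||\theta^\circ|$. Require $|G_k-G_k^*|\le c_2$ for a small constant $c_2$. Then $\operatorname{vol}(\mathcal S)\ge ct^{j+1}$. By (V1), $|U^\circ(0)|\ge ch^k/t$ with $c$ free of $c_2$, and for $v\in\ker L$,
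\[
\|\bar Xv\|_Q\ge h^k|v|/2,\qquad|\bar X(0)v|\le\{Cc_2+o(1)\}h^k|v| .
\]
Let $U'$ be the residual of $U^\circ$ after projection onto $\{\bar Xv:v\in\ker L\}$. By \eqref{trial}, the coefficient of this projection has norm at most $C/t$. Hence $|U'(0)|\ge ch^k/t$ if $c_2$ is small.

We have $U=U'-\Pi U'$. For any $v$, let $v'$ be its component orthogonal to $\ker L$. Then
\[
|\langle U',\bar Xv\rangle|=|\langle U',(X-\Pi_{k-1}X)v'\rangle|\le Ch^k|v'|\,\|U'\|_Q,\qquad\|\bar Xv\|_Q\ge h^{k-1}t|v'| .
\]
So $\|\Pi U'\|_Q\le C(h/t)h^k/t$, and by (V2) the same bound holds for $|\Pi U'(0)|$. This proves the claim for large $C_1$.

For $k=1$, impose only the condition on $\ker L$. Then $U=U'$ and $U^\circ(0)=-h\nabla\varphi(s)^\T\int u\,dQ+o(h)$, and the same argument applies.

\emph{(b)} Let $L\in\mathcal L(c_2h)$, and write $\omega$ in blocks $\omega_1,\ldots,\omega_{k-1}$. Require also that $|\omega_{k-1}^\T\be_{k-1}(0)|\ge c_1$. For small $c_1$ this keeps a fixed fraction of the volume. The span of $\ker L$ and the right singular vector paired with $\omega$ has dimension $j+1\le k+1$. Require $G_k$ to be within a small fixed distance of a matrix that is isometric on this span and vanishes on its orthogonal complement. Then $\operatorname{vol}(\mathcal S)\ge ch^{j+1}$, and $\|\bar Xv\|_Q\ge ch^k|v|$ for all $v$, with $c$ free of $c_2$.

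Put $F_\omega=\sum_{l=1}^{k-1}h^{k-1-l}\omega_l^\T\be_l$. Then $|F_\omega(0)|\ge c_1/2$ and
\[
|\langle F_\omega,\bar Xv\rangle|=h^{k-1}|\omega^\T Lv|\le2c_2h^k|v| .
\]
Hence $|\Pi F_\omega(0)|\le Cc_2$ by (V2). Let $\widetilde\omega$ have blocks $h^{2(k-1-l)}\omega_l$, and put $a=\omega^\T\eta/\omega^\T\widetilde\omega$. Since $|\omega_{k-1}|^2\le\omega^\T\widetilde\omega\le1$, we have $|a|\asymp1$. The vector $\eta-a\widetilde\omega$ is orthogonal to $\omega$, so it equals $Lv$ for some $v$ with $|v|\le C$. By construction, $\Pi_{k-1}(\bar F-\bar Xv)=ah^{k-1}F_\omega$. Thus (V1) and (V2) give
\[
\rho^\varphi=ah^{k-1}\{F_\omega(0)-\Pi F_\omega(0)\}+O(h^k),
\]
which proves (b) for small $c_2$.

\emph{A perturbation argument for (c) and (d).} Suppose that on $\{G\in\mathcal S,\ V\le C_0\}$,
\begin{equation}\label{hyp}
|\theta|\ge c\Theta,\qquad\|U\|_Q\le C\Theta S,\qquad\|\bar Xv\|_Q\ge cS|v|\ \text{ for all }v,
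\end{equation}
for some numbers $\Theta>0$ and $S\ge h^\nu$. We claim that
\begin{equation}\label{bump}
P(|\rho^\varphi|\ge ch^\nu\Theta)\ge c\operatorname{vol}(\mathcal S).
\end{equation}
Given a small $\zeta>0$, fix a smooth compactly supported function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$ and $\|\psi\|_Q\le\zeta$. This is possible by \eqref{design}. Let $g_a$ be the shift that adds $h^\nu\psi((\cdot-s)/h)$ to $x_a$, and mark the shifted quantities by a prime. For small $\zeta$, the last inequality in \eqref{hyp} holds for $X'$ with $c/2$ in place of $c$. By (V2), it follows that $|F'(0)|\le C\|F'\|_Q$ for all $F'$ in the range of $\Pi'$, with $C$ free of $\zeta$. Moreover,
\[
U'=(I-\Pi')(U-h^\nu\theta_a\psi),\qquad\|\Pi'U\|_Q\le C\zeta h^\nu\|U\|_Q/S,
\]
the latter because $\langle U,X'v\rangle=h^\nu v_a\langle U,\psi\rangle$. Therefore
\[
U'(0)-U(0)=-h^\nu\theta_a\{1+O(\zeta)\}+O(\zeta h^\nu\Theta).
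\]
If $|\theta_a|\ge|\theta|/\sqrt m$ and $\zeta$ is small, then $|\rho^\varphi|\ge ch^\nu\Theta$ holds either at $x$ or at $x+g_a$.

By \eqref{scale}, the Cameron--Martin norm $\|g_a\|$ is bounded. The Cameron--Martin formula states that, for every measurable set $\mathcal E$,
\[
P(x\in\mathcal E)=E\big[1\{x+g_a\in\mathcal E\}\exp(-\|g_a\|Z_a-\|g_a\|^2/2)\big],
\]
where $Z_a$ is standard normal and jointly Gaussian with $x$. Given $G\in\mathcal S$, the $Z_a$ have bounded means and variances. So the event $\{G\in\mathcal S,\ V\le C_0,\ \max_a|Z_a|\le C\}$ still has probability at least $c\operatorname{vol}(\mathcal S)$, and on it the exponential factor is bounded below. For some $a$, the inequality $|\theta_a|\ge|\theta|/\sqrt m$ holds on at least a fraction $1/m$ of this event. Taking $\mathcal E=\{|\rho^\varphi|\ge ch^\nu\Theta\}$ proves \eqref{bump}.

\emph{(c)} If $k=q+1$, take $\mathcal S=\mathcal L(t)$. By \eqref{coord} and \eqref{trial}, $|L\theta-\eta|\le Ch^{\nu-q}/t\le c_1/2$. So $2t|\theta|\ge|\omega^\T L\theta|\ge c_1/2$. With (V2), this gives \eqref{hyp} for $\Theta=1/t$ and $S=h^\nu$.

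If $k=q$, take $L\in\mathcal L(1/4)$ when $k\ge2$. Then $\|U\|_Q\le Ch^q$, and \eqref{coord} gives $\theta=\theta^\circ+\theta'+O(h)$ with $\theta'\in\ker L$. If $j=0$ and $k\ge2$, then \eqref{hyp} holds for $\Theta=1$ and $S=h^q$.

If $j\ge1$, choose $G_q$ on the orthogonal complement of $\ker L$ from a bounded set of volume at least $c$ on which $\eta^\circ=\eta_q-G_q\theta^\circ$ has norm $\asymp1$. For $q=1$ we simply have $\eta^\circ=\eta_1$. On $\ker L$, require $G_q$ to have smallest singular value $t'\in[t,2t]$ and all others in $[1,2]$. Require also that the corresponding unit singular vectors, with $G_qv=t'\omega'$, satisfy $|\omega'^\T\eta^\circ|\ge c$. By \eqref{wish}, $\operatorname{vol}(\mathcal S)\ge ct^{k+2-j}$. The normal equation in the direction $v$ is
\[
0=\langle U,Xv\rangle=h^qt'\,\omega'^\T U_q+O(h^\nu\|U\|_Q).
\]
Since $h^{-q}U_q=\eta^\circ-G_q\theta'+O(h)$, it follows that $|\omega'^\T(\eta^\circ-G_q\theta')|\le Ch^{\nu-q}/t$. For large $C_1$ this gives $|\theta'|\ge c/t$. The smallest singular value of $G$ is at least $ct$, so \eqref{hyp} holds for $\Theta=1/t$ and $S=h^qt$.

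\emph{(d)} Here $G=G_1$. Take a bounded set $\mathcal S$ of volume at least $c$ on which $|\eta_1^\T G_1|\ge c$. The normal equations give
\[
\langle\bar X\theta,\bar X\rangle=\langle\bar F,\bar X\rangle=h^{1+\nu}\{\eta_1^\T G_1+o(1)\}.
\]
The left side has norm at most $Ch^{2\nu}|\theta|$, and $\|U\|_Q\le Ch$. Thus \eqref{hyp} holds for $\Theta=h^{1-\nu}$ and $S=h^\nu$.
\end{proof}

\begin{lem}\label{l7}
(a) Let $d=0$ and $\varphi=\beta_a$ for some $a\ge1$. Then $P(|\rho|\ge t)\ge cP(|\rho^\varphi|\ge t)$ for all $t>0$.

(b) If $a\notin A$, $a\ge1$ and $|\beta_a(s)|\ge c$, then $P(|\rho|\ge ch^\nu)\ge c$.

(c) If $P(|\rho|\ge t)\ge c_0$ at each of $n'$ sites, then $P\{B_A(h)\le zt^2n'/n\}\le Cz^c$ for all $z>0$, where $c$ and $C$ depend only on $c_0$ and $p$.
\end{lem}

\begin{proof}
For any nonzero $g$ in the Cameron--Martin space, $x=x'+\xi g$, where $\xi\sim N(0,\|g\|^{-2})$ is independent of $x'$.

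(a) Let the $a$th component of $g$ equal one on $D$, and let the others vanish. Because the model has an intercept, $\Pi$ depends only on $x'$. Hence $\rho=\rho'+\xi\rho^\varphi$, where $\rho'$ and $\rho^\varphi$ are functions of $x'$. Now condition on $x'$.

(b) Let $g$ be the shift $g_a$ from the preceding proof. Again $\Pi$ depends only on $x'$. We have $\rho=\rho'+\xi h^\nu(F_a-\Pi F_a)(0)$ with $F_a(u)=\psi(u)\beta_a(s+hu)$. By (V2), $|(F_a-\Pi F_a)(0)|\ge|\beta_a(s)|-CV\zeta$. For small $\zeta$ this is bounded below with probability at least $1/2$. Condition on $x'$ as before.

(c) By Cramer's rule, $\rho=\pi_1/\pi_2$, where $\pi_1$ and $\pi_2$ are polynomials of degree at most $2p+1$ in the Gaussian values $x_a(s_l)$. The inequality of \citet{CW01} states that a nonzero polynomial $\pi$ of degree at most $r$ in a Gaussian vector satisfies $P(|\pi|\le z\|\pi\|_2)\le Crz^{1/r}$, where $\|\pi\|_2^2=E\pi^2$. Applied to $\pi_2$, it shows with the hypothesis that $\|\pi_1\|_2\ge ct\|\pi_2\|_2$. Applied to $\pi_1$, it then gives, for $z\le1$,
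\[
P(|\rho|\le zt)\le P(|\pi_2|>z^{-1/2}\|\pi_2\|_2)+P(|\pi_1|\le z^{1/2}t\|\pi_2\|_2)\le Cz^c .
\]
If $B_A(h)\le zt^2n'/n$, then $\rho^2\le2zt^2$ at no fewer than half of the $n'$ sites. Markov's inequality for the number of such sites proves (c).
\end{proof}

\noindent\textbf{Proof of Theorem 1}

By Lemma~\ref{l1}, the variance part of $R_A(h)$ is of order $(nh^2)^{-1}$. Lemma~\ref{l5} gives the upper bound in \eqref{exact}, because $\log n\le h^{-2}$.

For the lower bound, let $\varphi$ be the slope in Condition 3. There is a fixed disc in the interior of $D$ on which $|\nabla\varphi|\ge c$. There is also a boundary segment, free of corners, on which the normal derivative of $\varphi$ is bounded away from zero. By \eqref{design} and the symmetry of $K$, we have $|\nabla\varphi(s)^\T\int u\,dQ|\ge c$ in the strip of width $c_0h$ along this segment. The disc contains $\asymp n$ sites and the strip contains $\asymp nh$ sites. By Lemma~\ref{l7}(a), all bounds of Lemma~\ref{l6} hold for $\rho$. We shall use the fact that $E\rho^2\ge c\sum_yy^2P(|\rho|\ge y)$ when $y$ runs through a geometric sequence of ratio two.

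If $\nu<1$ and $A$ is quasi-correct, Lemma~\ref{l6}(d) on the disc gives $E\,B_A(h)\ge ch^2$. If $A$ is wrong, Lemma~\ref{l7}(b), on a disc where an omitted slope is bounded away from zero, gives $E\,B_A(h)\ge ch^{2\nu}$.

Let $\nu>1$, and let $k$ be even or equal to $q+1$. Lemma~\ref{l3} and Lemma~\ref{l6}(a) or (c) give, on the disc,
\[
E\rho^2\ge c\lambda_k^2\sum_tt^{j-1},
\]
where $t$ runs over the powers of two in $[C_1\lambda_k/\lambda_{k-1},1/4]$. This has the order stated in \eqref{even}.

Finally let $k\le q$ be odd. Lemma~\ref{l6}(a) on the strip, with $t=1/4$, gives $E\,B_A(h)\ge ch^{2k+1}$. For $k\ge3$, Lemma~\ref{l6}(b) on the disc gives $E\,B_A(h)\ge ch^{2k-1+j}$. The terms in \eqref{odd} that involve $h^{2\nu}$ matter only when $k=q$. In that case Lemma~\ref{l6}(c) on the disc, or Lemma~\ref{l7}(b) if $m=0$, gives $E\,B_A(h)\ge ch^{2\nu}$. If in addition $j=k$, summation over $t$ gives the extra factor $\log(1/h)$. This proves \eqref{exact}.

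Taking $t=1/4$ throughout, we have also shown that in every case one of two statements holds. Either $P(|\rho|\ge ch^{\gamma_A/2})\ge c$ at $\asymp n$ sites, or $\gamma_A=2k+1$ and $P(|\rho|\ge ch^k)\ge c$ at $\asymp nh$ sites. Lemma~\ref{l7}(c) now gives \eqref{anti}. \qed

\medskip
The remaining proofs use one more lemma.

\begin{lem}\label{l8}
Suppose that $\min_{h\in\mathcal G_n}E\,R_A(h)\le Cr_A$ for each $A\in\mathcal A$, where $r_A\to0$, and let $r_{\min}$ and $r_{\max}$ be the smallest and largest $r_A$. Under either bandwidth rule, $R_A(h_A)=O_p(r_A)$ and
\begin{gather}
R_n(\widetilde\bw)^{1/2}\le\inf_{\bw\in\mathcal H}R_n(\bw)^{1/2}+O_p(n^{-1/2}\log n+r_{\max}^{3/2}),\label{oracle}\\
\widetilde w_A^2\le Cnh_A^2R_n(\widetilde\bw)=nh_A^2\,O_p(r_{\min}+r_{\max}^3).\label{weight}
\end{gather}
If $A$ satisfies \eqref{anti}, then $h_A=O_p(r_A^{1/\gamma_A})$.
\end{lem}

\begin{proof}
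By Lemma~\ref{l1}, every $R_A(h)$ and every $R_n(\bw)$ is at least $cn^{-1+2\delta}$. For risk-optimal bandwidths, $R_A(h_A)=O_p(r_A)$ by Markov's inequality.

Consider cross-validation. By (V2), the diagonal entry of $\bP=\bP_{A,h}$ at a site is at most $CV^2/(nh^2)$. Since $V$ has bounded moments of all orders, with probability tending to one all diagonal entries are at most $1/2$, for all $A$ and $h$. The leave-one-out predictions are $\bP^-\bY$, where $\bP^-=\bI-\operatorname{diag}(1-\bP_{ii})^{-1}(\bI-\bP)$. On this event $\bP^-$ has zero trace and bounded operator norm, and its squared bias lies between $B_A(h)$ and $4B_A(h)$. Its rows sum to one and have at most $Cnh^2$ nonzero entries, and $\|\bP^-\|_F\le2\|\bP\|_F$. So $R_n(\bP^-)\asymp R_A(h)$. Apply Lemma~\ref{l2} to the span of $\bI$ and all these matrices $\bP$ and $\bP^-$, which has dimension $O(\log n)$. It shows that
\begin{equation}\label{cv}
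P\Big\{R_A(h_A)\le C\min_{h\in\mathcal G_n}R_A(h)\Big\}\to1,
\end{equation}
and hence $R_A(h_A)=O_p(r_A)$.

Under both rules it follows that $(nh_A^2)^{-1}=O_p(r_{\max})$. Lemmas~\ref{l1} and~\ref{l2} then give $\widehat\sigma^2-\sigma^2=O_p(n^{-1/2}+r_{\max})$. By \eqref{cone}, uniformly in $\bw$,
\[
n^{-1}\tr\bP(\bw)\le C\sum_A\frac{w_A}{nh_A^2}\le O_p(r_{\max}^{1/2})R_n(\bw)^{1/2}.
\]
The matrices $\bP(\bw)$ lie in the span of the hat matrices, whichever bandwidths are selected. By Lemma~\ref{l2}, uniformly in $\bw$,
\[
\big|\widehat C_n(\bw)-n^{-1}\|\bm\epsilon\|^2-R_n(\bw)\big|\le\Delta_nR_n(\bw)^{1/2},\qquad\Delta_n=O_p(n^{-1/2}\log n+r_{\max}^{3/2}).
\]
Since $\widetilde\bw$ minimizes $\widehat C_n$, we get $R_n(\widetilde\bw)-R_n(\bw)\le\Delta_n\{R_n(\widetilde\bw)^{1/2}+R_n(\bw)^{1/2}\}$. This proves \eqref{oracle}, and \eqref{weight} follows from \eqref{cone}.

Finally, \eqref{anti} and a union bound over the geometric grid give, for all $M,M'>0$,
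\[
P\{B_A(h)\le Mr_A\text{ for some }h\in\mathcal G_n\text{ with }h^{\gamma_A}\ge M'r_A\}\le C(M/M')^c .
\]
Since $B_A(h_A)=O_p(r_A)$, the last assertion follows.
\end{proof}

\noindent\textbf{Proof of Theorems 2 and 4}

Theorem~\ref{t2} is the case $d=q=0$ of Theorem~\ref{t4}. By Lemmas~\ref{l1} and~\ref{l5}(a), we may apply Lemma~\ref{l8} with $r_A=n^{-(q+1)/(q+2)}$ for quasi-correct models and $r_A=n^{-\nu/(\nu+1)}$ for wrong ones. By Lemma~\ref{l7}(b) and (c), a wrong model satisfies \eqref{anti} with $\gamma_A=2\nu$. Hence $nh_A^2=O_p(n^{\nu/(\nu+1)})$, and \eqref{weight} gives
\[
\widetilde w_A^2=O_p\Big(n^{\frac\nu{\nu+1}-\frac{q+1}{q+2}}+n^{-\frac{2\nu}{\nu+1}}\Big).
\]
Take square roots and sum over the wrong models. \qed

\medskip\noindent\textbf{Proof of Theorem 3}

For $\nu>1$ every $\alpha_A$ exceeds two, so $r_{\max}^3=o(n^{-1})$. Since $R_n(\bw)\ge cn^{-1+2\delta}$, the remainder in \eqref{oracle} is negligible, and Lemma~\ref{l2} gives $L_n(\bw)/R_n(\bw)\overset{p}{\to}1$ uniformly in $\bw$. This proves (i).

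Let $h_*$ solve $b_A(h_*)=(nh_*^2)^{-1}$, so that $r_A\asymp(nh_*^2)^{-1}$. By Theorem~\ref{t1}, the risk-optimal bandwidth satisfies $b_A(h_A)\le Cb_A(h_*)$. Since $b_A(h)/h^2$ is increasing for small $h$, we have $h_A\le Ch_*$. Now \eqref{weight} gives (ii).

For cross-validated bandwidths, Lemma~\ref{l8} gives $\widetilde w_A^2=O_p(nr_A^{2/\gamma_A}r_{\min})$. Up to logarithms, this is $n$ raised to the power
\[
\frac2{\alpha_*+2}-\frac{2\alpha_A}{\gamma_A(\alpha_A+2)} .
\]
The power is negative under the condition in (iii). \qed

\medskip\noindent\textbf{Proof of Corollary 1}

(a) A model with two covariates has $\alpha_A=1+\min(\nu,2)$. A model with four has the larger exponent $2\min(\nu,2)$. If $\nu<2$, the intercept-only model also has a larger exponent, namely $\min(2\nu,3)$. In both lists $A_0$ is the only quasi-correct model, so Theorem~\ref{t3}(ii) gives the result.

(b) The true model has $\alpha_A=\gamma_A=3$, and the other model has $\alpha_A=2\min(\nu,2)>3$. Apply Theorem~\ref{t3}(iii).

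(c) In this part, constants and $O_p$ bounds are free of $\Lambda$, in the limit $n\to\infty$ with $\Lambda$ fixed. Put $h_\Lambda=(n\Lambda^2)^{-1/(2\nu+2)}$. The bias at a site is now $\rho+\Lambda\rho^\varphi$.

A quasi-correct model has $k=q+1=2$ and $j\ge2$. By Lemma~\ref{l5}(b), both $\rho$ and $\rho^\varphi$ have mean square at most $Ch^{2\nu}$. So \eqref{cv} gives $R_A(h_A)=O_p(\Lambda^2h_\Lambda^{2\nu})$. For large $\Lambda$, Lemma~\ref{l6}(c) and Markov's inequality give $P(|\rho+\Lambda\rho^\varphi|\ge c\Lambda h^\nu)\ge c$ on a disc where $|\nabla\varphi|\ge c$. By Lemma~\ref{l7}(c), $P\{B_A(h)\le z\Lambda^2h^{2\nu}\}\le Cz^c$. The union bound in Lemma~\ref{l8} then yields $h_A=O_p(h_\Lambda)$.

For the intercept-only model, $\rho^\varphi$ vanishes near the boundary and is $O(h\kappa)$ at interior sites, by \eqref{design}. At bandwidths of order $h_1=n^{-1/(2\nu+2)}$, this is $o(h_1^\nu)$. Since $\nu\le3/2$, Lemma~\ref{l5}(b) and \eqref{cv} give $R_\emptyset(h_\emptyset)=O_p(h_1^{2\nu})$. The remainder in \eqref{oracle} is negligible for each fixed $\Lambda$. Thus, for every quasi-correct $A$,
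\[
\widetilde w_A^2\le Cnh_A^2R_n(\widetilde\bw)=O_p(nh_\Lambda^2h_1^{2\nu})=O_p(\Lambda^{-2/(\nu+1)}).
\]
This proves (c). The final assertion follows from (a)--(c) and Theorem~\ref{t2}. \qed

\end{document}
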